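# The Exact Prediction Dimension of Quadratic Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Every discrete target loss of affine rank $\rho$ has a calibrated least-squares surrogate of dimension $\rho$. If the curvature of a quadratic surrogate may depend on the label, its minimizer becomes nonlinear, and indirect elicitation (IE) no longer implies calibration. We determine how much dimension this freedom saves. For every target, the least dimension of a calibrated, strongly convex quadratic surrogate equals an explicit minimum over partitions of the decision boundaries. It lies between $\rho/2$ and $\rho$, is attained with diagonal Hessians, and does not change if calibration is weakened to IE. The bound $\rho/2$ extends to all convex surrogates with rational minimizers, and becomes $\rho/(2N)$ for minimizers of algebraic degree $N$. Finally, we show that deciding IE, strong IE or calibration for a given quadratic surrogate is complete for the universal theory of the reals.

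## 1 Introduction

A learner facing a discrete prediction task usually minimizes a convex surrogate over $\mathbb R^d$ and converts the result to a decision through a link. The procedure is consistent when the surrogate is *calibrated*. Since $d$ is the number of outputs to be fitted, one wants it to be small.

Khurana et al. [2025] compare calibration with two conditions on exact minimizers, *indirect elicitation* (IE) and *strong IE*. For strongly convex, differentiable surrogates, they prove that calibration is equivalent to strong IE and strictly stronger than IE. They propose using strong IE to prove dimension lower bounds for that class.

All of their examples in the class are quadratic. Two are least-squares surrogates from the literature, in which every label has the same Hessian. The surrogate that separates IE from calibration, their Example 2, instead gives each label its own Hessian. Such a loss is still minimized by solving a linear system, but its minimizer is nonlinear in the label distribution, so the known rank lower bound does not apply. *How few dimensions suffice when curvature may depend on the label, and does the gap between IE and calibration affect the answer?*

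**Theoretical Contributions.** We answer both questions for every discrete target. Partition the boundary hyperplanes of the target into blocks. Charge each block its rank, less one if its hyperplanes have no common point in the simplex. The least total charge $\kappa$ is the optimal dimension for IE, strong IE and calibration alike (Theorem 1). The main work is the lower bound, which applies to rational minimizers generally (Theorem 2) and has an extension to algebraic ones (Theorem 3).

**Significance for Design.** The formula comes with an optimal surrogate. For classification with $n$ labels and abstention cost $\alpha$, the optimal quadratic dimension is $\lceil n/2\rceil$, $\lceil 2n/3\rceil$ or $n-1$, according as $\alpha$ is below, at or above $1/2$. Some targets with one-dimensional differentiable surrogates require $\Omega(n)$ dimensions of every surrogate with a rational minimizer (§4.2). We also limit how far verification can be simplified. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test recognizes calibrated quadratic surrogates, even among those satisfying IE (Theorem 4).

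**Related Work.** Least-squares surrogates whose dimension is the rank or affine rank of the target are due to Ramaswamy et al. [2013] and Ramaswamy and Agarwal [2016]. The closest lower bound is that of Agarwal and Agarwal [2015], who show that a calibrated *linear* property needs dimension at least $\rho-1$. This covers quadratics with a common Hessian, and it is false for general quadratics (Example 1).

Bounds for arbitrary convex surrogates use feasible subspaces or flats through one distribution [Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021]. They show that least squares is nearly optimal when many reports tie [Nowak-Vila et al., 2019], and optimal up to constants for the F1 and Jaccard losses [Zhang, 2026a,b]. They cannot exceed one on the targets of Example 3.

Our construction uses the familiar fact that weighted losses elicit ratios of expectations [Gneiting, 2011; Frongillo and Kash, 2015]. Finocchiaro et al. [2026] build one-dimensional properties piecewise from ratios of boundary normals. Jia [2026] also studies families of flat level sets, by a different method and for central moments. Our lower bound borrows the *focal determinant* of a family of linear spaces from classical projective geometry, along with the principle that it vanishes where many members meet [Segre, 1888; De Poi, 2001]. What we add is that decision boundaries force linear factors of this determinant, with multiplicities that match the construction exactly.

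## 2 Background and Preliminaries

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $\ell,\ \gamma$ | Target and its property | $L,\ \Gamma$ | Surrogate and its property |
| $\Delta_n$ | Probability simplex | $P$ | Open orthant $(0,\infty)^n$ |
| $v(p)$ | $\langle v,p\rangle$ | $H_v$ | $\{p\in\mathbb R^n:v(p)=0\}$ |
| $\delta_y$ | Point mass on label $y$ | $\mathbf 1$ | All-ones vector |

### 2.1 Targets, Surrogates and Boundaries

A **target** $\ell:\mathcal R\to\mathbb R^n$ assigns a loss vector to each of finitely many reports, where $n,|\mathcal R|\ge2$. Its property and cells are
$$\gamma(p)=\arg\min_r\langle p,\ell(r)\rangle,\qquad \gamma_r=\{p\in\Delta_n:r\in\gamma(p)\}.$$
As usual, we assume that each report is uniquely optimal for some distribution. The **affine rank** $\rho$ is the dimension of the span of the differences $\ell(r)-\ell(r')$.

Distinct reports $r,r'$ are **adjacent** if $\gamma_r\cap\gamma_{r'}$ has dimension $n-2$. The set $V$ of **boundary normals** consists of the vectors $\ell(r)-\ell(r')$ for adjacent pairs, keeping one representative from each family of proportional vectors. Its span has dimension $\rho$ (Lemma 1, Appendix A).

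A **surrogate** is a map $L:\mathbb R^d\to\mathbb R^n$ with convex components. We write
$$\Gamma(p)=\arg\min_u\langle p,L(u)\rangle,\qquad \Gamma_u=\{p\in\Delta_n:u\in\Gamma(p)\}.$$
Both $\gamma$ and $\Gamma$ are invariant under positive scaling of $p$, so we also regard them as defined on $P$.

We call $L$ **quadratic** if
$$L(u)_y=u^\top A_yu-2\langle b_y,u\rangle+c_y$$
with every $A_y$ symmetric positive definite. It is **diagonal** if every $A_y$ is also diagonal. With $A(p)=\sum_yp_yA_y$ and $b(p)=\sum_yp_yb_y$, its minimizer is $\Gamma(p)=A(p)^{-1}b(p)$.

### 2.2 Calibration and Indirect Elicitation

**Definition 1.** A surrogate $L$ is *calibrated* for $\ell$ if some link $\psi:\mathbb R^d\to\mathcal R$ satisfies
$$\inf_{u:\psi(u)\notin\gamma(p)}\langle p,L(u)\rangle>\inf_u\langle p,L(u)\rangle\qquad\text{for all }p\in\Delta_n.$$
It satisfies *IE* if each $\Gamma_u$ lies in some cell $\gamma_r$. It satisfies *strong IE* if $\gamma$ is constant on each $\Gamma_u$.

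Calibration and strong IE each imply IE. We use one result of Khurana et al. [2025, Theorem 3].

**Fact 1.** *A surrogate with strongly convex, differentiable components is calibrated if and only if it satisfies strong IE.*

## 3 Motivating Example and Main Results

### 3.1 Label-dependent curvature can halve the dimension

**Example 1 (Two labels per coordinate).** The abstain loss has reports $[n]\cup\{\bot\}$, with $\ell(y)=\mathbf 1-\delta_y$ and $\ell(\bot)=\alpha\mathbf 1$. Suppose that $0<\alpha<1/2$ and $n$ is even. Report $y$ is optimal exactly when $p_y\ge1-\alpha$. Here $\rho=n$, so a quadratic with a common Hessian needs $n-1$ dimensions.

Split the labels into pairs. Give the pair $\{y,y'\}$ one coordinate $u$, whose loss vector is
$$u^2w-2u(\delta_y-\delta_{y'}),\qquad w=2(1-\alpha)\mathbf 1-\delta_y-\delta_{y'}.$$
All entries of $w$ are positive, and the optimal value of this coordinate is
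$$u=\frac{p_y-p_{y'}}{2(1-\alpha)-p_y-p_{y'}}.$$
The sign of $u-1$ is that of $p_y-(1-\alpha)$, and the sign of $-u-1$ is that of $p_{y'}-(1-\alpha)$. Summing over pairs gives a quadratic surrogate of dimension $n/2$ that satisfies strong IE and is therefore calibrated.

The saving arises because the two boundaries do not meet in the simplex. Their normals then span a positive vector, which can serve as a denominator.

### 3.2 A partition of the boundaries determines the dimension

**Definition 2 (Partition cost).** A nonempty set $B\subseteq V$ is *separated* if no $p\in\Delta_n$ satisfies $v(p)=0$ for all $v\in B$. Define
$$c(B)=\begin{cases}\operatorname{rank}B-1&\text{if $B$ is separated},\\ \operatorname{rank}B&\text{otherwise},\end{cases}\qquad\qquad \kappa(\ell)=\min_{\mathcal B}\sum_{B\in\mathcal B}c(B),$$
where $\mathcal B$ ranges over partitions of $V$.

A singleton is never separated, so $c(B)\ge\frac12\operatorname{rank}B$. Together with the one-block partition, this gives
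$$\rho/2\le\kappa(\ell)\le\min\{\rho,n-1\}.$$

A general quadratic surrogate depends on $d(d+3)/2$ linear statistics of $p$, while a diagonal one depends on only $2d$. One might therefore expect off-diagonal terms to allow dimension near $\sqrt\rho$. In fact they never save a dimension.

**Theorem 1.** *For every target $\ell$ and every $d\ge1$, the following are equivalent.*

1. $d\ge\kappa(\ell)$.
2. *Some diagonal quadratic surrogate of dimension $d$ satisfies strong IE and is calibrated for $\ell$.*
3. *Some quadratic surrogate of dimension $d$ satisfies IE for $\ell$.*

*Proof sketch.* For $1\Rightarrow2$, elicit $c(B)$ ratios with a common positive denominator for each block $B$. These determine the signs of all boundary normals, and hence $\gamma(p)$. Appendix A gives the details. The implication $2\Rightarrow3$ is immediate, and $3\Rightarrow1$ is a case of Theorem 2 below. ∎

Thus any quadratic surrogate that satisfies IE can be replaced by a calibrated one of the same dimension. Within this class, strong IE cannot give a better lower bound than IE.

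### 3.3 Rational minimizers save at most half

The lower bound uses only that the minimizer is a rational function of $p$, up to a change of report coordinates.

**Definition 3 (Rational surrogate).** A surrogate is *rational* if $\Gamma$ is single-valued on $P$ and there is a map $R=(f_1/q,\dots,f_m/q)$ such that
$$\Gamma(p)=\Gamma(p')\iff R(p)=R(p')\qquad\text{for all }p,p'\in P.$$
Here $q,f_1,\dots,f_m$ are homogeneous polynomials of a common degree, and $q$ has no zero in $P$. The surrogate is *pole-free* if $q$ can be chosen with no zero in $\Delta_n$.

Neither $m$ nor the degree is restricted. Quadratic surrogates are pole-free by Cramer's rule, with $q=\det A(p)$. So is any surrogate whose minimizer on $P$ is an injective function of a vector of expectations. The definition does not require differentiability, or the existence of minimizers on the boundary of the simplex.

**Theorem 2.** *If a rational surrogate of dimension $d$ satisfies IE for $\ell$, then $d\ge\rho/2$. If it is pole-free, then $d\ge\kappa(\ell)$.*

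*Proof sketch.* A generic level set spans a linear space $\Lambda$ of codimension $e\le d$. We follow $\Lambda$ outside the orthant, where $p$ has negative entries. By IE and rational continuation, $\Lambda$ can meet a boundary hyperplane only where $q=0$.

Put two normals in one block when their restrictions to $\Lambda$ are proportional. A dimension count shows that many nearby level sets pass through the points where $\Lambda$ meets the hyperplanes of a block $B$. The focal determinant, a nonzero polynomial of degree $e$ on $\Lambda$, must vanish there. Its order of vanishing is at least $\frac12\operatorname{rank}B$, and at least $c(B)$ in the pole-free case. Different blocks give different linear factors, so these orders sum to at most $e$. The full proof is in Appendices B and C. ∎

### 3.4 Larger savings require larger algebraic degree

Call a surrogate **algebraic** if $\Gamma$ is single-valued, real analytic and semialgebraic on $P$. This includes all surrogates with strongly convex polynomial components. Its **algebraic degree** is the degree of the field extension $\mathbb R(p)(\Gamma_1,\dots,\Gamma_d)$ over the field $\mathbb R(p)$ of rational functions. Informally, this counts the complex branches of the minimizer.

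**Theorem 3.** *If an algebraic surrogate of dimension $d$ and algebraic degree $N$ satisfies IE for $\ell$, then $dN\ge\rho/2$.*

*Proof sketch.* Symmetric functions of the $N$ branches form a rational map of rank at most $dN$. Its generic level sets are still flat, and it still detects each boundary hyperplane. The focal bound applies to this map. See Appendix D. ∎

Example 1 attains equality, so the constant $1/2$ is optimal in Theorems 2 and 3.

## 4 Applications

### 4.1 Hardness of verification

Khurana et al. [2025] observe that, at a fixed report, IE and strong IE can be checked from the same information. Checking every report is hard even for quadratics. Let $\forall\mathbb R\supseteq\mathrm{coNP}$ denote the class of problems that reduce in polynomial time to the universal theory of the reals.

**Theorem 4.** *Given a quadratic surrogate and a two-report target with rational coefficients, deciding each of IE, strong IE and calibration is $\forall\mathbb R$-complete. Deciding calibration remains $\forall\mathbb R$-hard under the promise that IE holds.*

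*Proof sketch.* From a system of quadratic equations we build a surrogate whose property is injective exactly when the system has no solution. Each solution creates a segment inside a level set. One target has a boundary that the segment crosses. Another has a boundary that the segment touches, but that no level set crosses. See Appendix E. ∎

### 4.2 Design of optimal quadratic surrogates

If $V$ is linearly independent, a partition costs $\rho$ minus its number of separated blocks. This gives a simpler formula.

**Corollary 1.** *If $V$ is linearly independent, then $\kappa(\ell)=\rho-\nu$, where $\nu$ is the largest number of pairwise disjoint separated subsets of $V$.*

**Example 2 (Abstention at every cost).** For $n\ge3$ and $0<\alpha<1-1/n$, the abstain loss has
$$\kappa=\begin{cases}\lceil n/2\rceil&\alpha<1/2,\\ \lceil 2n/3\rceil&\alpha=1/2,\\ n-1&\alpha>1/2.\end{cases}$$
Indeed, the vectors $v_y=\ell(\bot)-\ell(y)=\delta_y-(1-\alpha)\mathbf 1$ are independent, because $n(1-\alpha)\ne1$. For $\alpha\le1/2$ they are the only boundary normals. A set of $s$ of them is separated exactly when $s(1-\alpha)>1$. Corollary 1 gives the first two cases.

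For $\alpha>1/2$ all pairs of reports are adjacent. The $n+1$ loss vectors are affinely independent, so $V$ has the linear dependencies of the edges of the complete graph $K_{n+1}$. A block of cost $c\ge1$ has rank at most $c+1$, and hence at most $f(c)=\binom{c+2}{2}$ elements. Since $f(a+b)-f(a)-f(b)=ab-1\ge0$ for $a,b\ge1$, we obtain $\binom{n+1}{2}\le f(\kappa)$. Thus $\kappa\ge n-1$, which matches the general upper bound.

For comparison, polyhedral surrogates of dimension $\lceil\log_2n\rceil$ exist when $\alpha\le1/2$ [Ramaswamy et al., 2018].

**Example 3 (Ordinal regression).** For $n\ge3$, $\mathcal R=[n]$ and $\theta\in[0,1]$, let
$$\ell(r)_y=(1-\theta)|r-y|+\theta(r-y)^2.$$
The vectors $v_j=\ell(j+1)-\ell(j)$ take both signs and satisfy
$$v_{j+1}-v_j=2(1-\theta)\delta_{j+1}+2\theta\mathbf 1.$$
Hence $v_j(p)$ increases strictly with $j$ on $P$, and $V=\{v_1,\dots,v_{n-1}\}$. For $\theta<1$ the displayed differences are independent. Each has equal first and last entries, while $v_1$ does not, so $V$ is independent.

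- If $\theta=0$, every normal vanishes at $(\delta_1+\delta_n)/2$. No block is separated, and $\kappa=n-1$.
- If $0<\theta<1$, every pair of normals is separated, and $\kappa=\lceil(n-1)/2\rceil$.
- If $\theta=1$, the set $V$ is separated and has rank two, and $\kappa=1$.

All these targets are orderable, so they have one-dimensional differentiable calibrated surrogates [Khurana et al., 2025, Theorem 4]. For $\theta<1$, Theorem 2 shows that any surrogate with a rational minimizer needs at least $(n-1)/2$ dimensions to do the same.

Least squares is always within a factor two of $\kappa$. Finding the exact optimum is hard in general.

**Proposition 1.** *Computing $\kappa(\ell)$ from an integer loss matrix is NP-hard.*

The proof is in Appendix E.

## 5 Discussion and Future Directions

For quadratic surrogates, the gap between IE and calibration is hard to detect in a given loss but has no effect on the optimal dimension. Every available saving can be obtained by giving separated blocks their own denominators.

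**Scope of the lower bounds.** Our argument continues the minimizer to signed weights. It does not apply to piecewise-defined losses such as the Huber loss, and it gives no bound for arbitrary strongly convex surrogates. For rational surrogates with poles on the boundary of the simplex, it determines the optimal dimension only within a factor two.

**Higher degree.** Theorem 3 is sharp at $N=1$. We do not know whether rank of order $dN$ is achievable when both $d$ and $N$ are large.

## References

- A. Agarwal and S. Agarwal. On consistent surrogate risk minimization and property elicitation. *COLT*, 2015.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- P. De Poi. On first order congruences of lines of $\mathbb P^4$ with a fundamental curve. *Manuscripta Mathematica*, 2001.
- J. Finocchiaro, R. Frongillo and B. Waggoner. Unifying lower bounds on prediction dimension of convex surrogates. *NeurIPS*, 2021.
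- J. Finocchiaro, V. Ganson and D. Khurana. Smoothed elicitation complexity for approximate $\Gamma$-calibration of discrete classification tasks. arXiv:2605.23017, 2026.
- R. Frongillo and I. Kash. Vector-valued property elicitation. *COLT*, 2015.
- M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.
- T. Gneiting. Making and evaluating point forecasts. *JASA*, 2011.
- J. Jia. An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009, 2026.
- D. Khurana, A. Thilagar, D. Kimpara and R. Frongillo. Consistency conditions for differentiable surrogate losses. arXiv:2505.13760, 2025.
- A. Nowak-Vila, F. Bach and A. Rudi. Sharp analysis of learning with discrete losses. *AISTATS*, 2019.
- H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- H. Ramaswamy, S. Agarwal and A. Tewari. Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. *NeurIPS*, 2013.
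- H. Ramaswamy, A. Tewari and S. Agarwal. Consistent algorithms for multiclass classification with an abstain option. *Electronic Journal of Statistics*, 2018.
- M. Schaefer. Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*. Springer, 2013.
- C. Segre. Un'osservazione sui sistemi di rette degli spazi superiori. *Rendiconti del Circolo Matematico di Palermo*, 1888.
- M. Zhang. Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399, 2026a.
- M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026b.

## A Boundaries and the Diagonal Construction

**Lemma 1.**

- (a) *If $v\in V$ comes from adjacent reports $r,r'$, then both reports are optimal on some nonempty relatively open ball $W_v\subseteq H_v\cap P$.*
- (b) *The signs of $v(p)$, for $v\in V$, determine $\gamma(p)$.*
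- (c) $\operatorname{rank}V=\rho$.

*Proof.* Each report is uniquely optimal somewhere. Hence every cell is a full-dimensional polytope, and every $v\in V$ takes both signs on $\Delta_n$. In particular, $H_v$ is not a coordinate hyperplane. The cone over $\gamma_r\cap\gamma_{r'}$ has nonempty interior in $H_v$, and removing the coordinate hyperplanes proves (a).

The cell $\gamma_r$ is cut out of $\Delta_n$ by those inequalities $\langle p,\ell(r)-\ell(r')\rangle\le0$ that define facets. These come from adjacent $r'$, which proves (b). A generic segment between the interiors of two cells changes cells only at common facets. The adjacency graph is therefore connected, which proves (c). ∎

*Proof of Theorem 1, $1\Rightarrow2$.* Fix a partition of cost $\kappa(\ell)$. If a block $B$ is separated, Gordan's theorem of the alternative gives a vector $w^B\in\operatorname{span}B$ with all entries positive. Otherwise put $w^B=\mathbf 1$. In either case, choose $a^{B,1},\dots,a^{B,c(B)}$ that, together with $w^B$, span a space containing $B$. Define
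$$L(u)_y=\sum_B\sum_{j=1}^{c(B)}w^B_y\left(u_{B,j}-\frac{a^{B,j}_y}{w^B_y}\right)^2.$$
This is a diagonal quadratic of dimension $\kappa(\ell)$, with
$$\Gamma(p)_{B,j}=a^{B,j}(p)/w^B(p).$$
For each $v\in B$, the ratio $v(p)/w^B(p)$ is an affine function of $\Gamma(p)$ and has the sign of $v(p)$. Lemma 1(b) gives strong IE, and Fact 1 gives calibration. If $d>\kappa(\ell)$, add unused coordinates with loss $u_j^2$. ∎

## B The Focal Bound

This appendix concerns rational maps only. For $B\subseteq V$, write $K_B=\bigcap_{v\in B}H_v$.

**Proposition 2.** *Let $R=(f_1/q,\dots,f_m/q)$, where the polynomials are homogeneous of a common degree, and let $D=\{p\in\mathbb R^n:q(p)\ne0\}$. Suppose $dR$ has constant rank $e$ on a nonempty open set $O\subseteq D$. Put $\Lambda_x=\ker dR(x)$, and assume that for all $x\in O$:*

- (i) *$R$ is constant on $\Lambda_x\cap D$;*
- (ii) *$R(x)\notin R(H_v\cap D)$ for every $v\in V$.*

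*Then some partition $\mathcal B$ of $V$ satisfies $\sum_{B\in\mathcal B}\mu(B)\le e$, where*
$$\mu(B)=\begin{cases}\operatorname{rank}B-1&\text{if $q$ vanishes identically on $K_B$},\\ \operatorname{rank}B&\text{otherwise}.\end{cases}$$
*In particular, if $q$ does not vanish identically on any $H_v$, then $e\ge\rho/2$.*

*Proof.* Since $R$ is homogeneous of degree zero, $x\in\Lambda_x$.

**Step 1: the partition.** Shrink $O$ so that no $v\in V$ vanishes anywhere on it. Each $v$ then restricts to a nonzero form on each $\Lambda_x$.

The space $\Lambda_x$ varies continuously, so non-proportionality of two such restrictions is an open condition on $x$. After shrinking $O$ finitely many more times, each pair of normals has proportional restrictions either for all $x\in O$ or for none. Let $\mathcal B$ be the partition into proportionality classes.

For $v\in B\in\mathcal B$ and $x\in O$, we claim that
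$$\Lambda_x\cap H_v\subseteq K_B\cap\{q=0\}.\tag{1}$$
Containment in $K_B$ follows from proportionality. If a point $p$ on the left had $q(p)\ne0$, then (i) would give $R(x)=R(p)$, contradicting (ii).

**Step 2: the focal determinant.** Shrink $O$ again so that $e$ fixed components of $R$ have independent gradients throughout it. Let $G(x)$ be their $e\times n$ Jacobian, so that $\ker G(x)=\Lambda_x$.

Fix $x_0\in O$, write $\Lambda=\Lambda_{x_0}$, and choose a linear complement $T$ of $\Lambda$. For $t\in T$ near zero and $p\in\mathbb R^n$, set
$$F(t,p)=G(x_0+t)\,p,\qquad M(p)=\partial_tF(0,p).$$
After choosing a basis of $T$, we may view $M(p)$ as an $e\times e$ matrix depending linearly on $p$. Differentiating the identity $F(t,x_0+t)=0$ gives
$$M(x_0)=-G(x_0)|_T,$$
which is invertible. Hence $\varphi=(\det M)|_\Lambda$ is a nonzero polynomial of degree $e$.

**Step 3: the kernel of $M$ along a boundary.** Fix $v\in B\in\mathcal B$ and put $s=\operatorname{rank}B$. With $t$ restricted to a small open ball in $T$, consider
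$$I=\{(t,p):F(t,p)=0,\ v(p)=0\}.$$
The vector $v$ is independent of the rows of $G(x_0+t)$, because it does not vanish on $\Lambda_{x_0+t}$. So $I$ is a smooth manifold of dimension $(e+n)-(e+1)=n-1$.

By (1), the projection $\pi(t,p)=p$ maps $I$ into $K_B\cap\{q=0\}$. Its differential therefore has rank at most $\dim K_B=n-s$. If equality holds at some point, then $\pi(I)$ contains an open subset of $K_B$, and $q$ vanishes identically on $K_B$. Otherwise the rank is at most $n-s-1$ everywhere. In both cases,
$$\dim\ker d\pi\ge\mu(B)\qquad\text{at every point of }I.$$
At $(0,p)\in I$, this kernel consists of the vectors $(\tau,0)$ with $M(p)\tau=0$. Thus
$$\dim\ker M(p)\ge\mu(B)\qquad\text{for all }p\in\Lambda\cap H_v.\tag{2}$$

**Step 4: counting factors.** Every $z\in\Lambda$ has a unique expression $z=p+\lambda x_0$ with $p\in\Lambda\cap H_v$ and $\lambda=v(z)/v(x_0)$. Fix $p$, and use a basis of $T$ that begins with $\mu(B)$ vectors from $\ker M(p)$, as (2) permits. The corresponding columns of $M(p)+\lambda M(x_0)$ are multiples of $\lambda$.

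Hence $\lambda^{\mu(B)}$ divides $\varphi(p+\lambda x_0)$ for every such $p$. Equivalently, $(v|_\Lambda)^{\mu(B)}$ divides $\varphi$. Different blocks give non-proportional linear forms on $\Lambda$, so unique factorization yields
$$\sum_{B\in\mathcal B}\mu(B)\le\deg\varphi=e.$$

For the last assertion, a block of rank one has $\mu(B)=1$. A block of rank $s\ge2$ has $\mu(B)\ge s-1\ge s/2$. The ranks of the blocks sum to at least $\rho$. ∎

## C Rational Surrogates

We use two standard facts [Bochnak et al., 1998]. The image of a smooth semialgebraic map on an open set has dimension equal to the maximum rank of its differential. Taking the closure or Zariski closure of a semialgebraic set preserves its dimension.

Parts (b) and (c) of the next lemma adapt the flat argument of Ramaswamy and Agarwal [2016] and Finocchiaro et al. [2021].

**Lemma 2.** *Let $L$ have dimension $d$ and satisfy IE, with $\Gamma$ single-valued on $P$. Let $R$ be a smooth map on $P$ with the same level sets as $\Gamma$. Let $e$ be the maximum rank of $dR$, attained on the open set $O$, and put $\Lambda_x=\ker dR(x)$.*

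- (a) *For $x\in O$, the level set $S_x=\{p\in P:R(p)=R(x)\}$ lies in $\Lambda_x$ and contains a neighborhood of $x$ in $\Lambda_x$.*
- (b) $e\le d$.
- (c) *For each $v\in V$, the differential of $R|_{H_v\cap P}$ has rank less than $e$ throughout $W_v$.*

*Proof.* (a) The set $S_x$ is convex and closed under positive scaling. Differentiating along the ray through $x$ gives $x\in\Lambda_x$. Differentiating along segments from $x$ then gives $S_x\subseteq\Lambda_x$. By the constant rank theorem, $S_x$ is a manifold of dimension $n-e=\dim\Lambda_x$ near $x$.

(b) Let $x\in O$ and $u=\Gamma(x)$. There are subgradients $g_y$ of $L(\cdot)_y$ at $u$ with $\sum_yx_yg_y=0$. Every $p\in P$ with $\sum_yp_yg_y=0$ also has minimizer $u$. Therefore $n-e=\dim S_x\ge n-d$.

(c) The claim is immediate at points outside $O$. Let $x\in W_v\cap O$, with $v=\ell(r)-\ell(r')$. By IE, some report $r''$ is optimal throughout $S_x$. The form $\ell(r)-\ell(r'')$ is nonnegative on $S_x$ and zero at $x$. By (a), it vanishes on $\Lambda_x$. The same holds with $r'$ in place of $r$, so $\Lambda_x\subseteq H_v$. The restricted differential thus has rank $(n-1)-(n-e)=e-1$. ∎

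*Proof of Theorem 2.* Apply Lemma 2 to the map $R$ of Definition 3, and let $D=\{q\ne0\}$. We verify the hypotheses of Proposition 2.

For $x\in O$, each polynomial $f_i-R_i(x)q$ vanishes on an open subset of $\Lambda_x$, and hence on all of it. This proves (i).

The $e\times e$ minors of the differential of $R|_{H_v\cap D}$ are rational functions on $H_v$. They vanish on $W_v$, and hence on all of $H_v\cap D$. The closure $Y$ of $\bigcup_vR(H_v\cap D)$ therefore has dimension less than $e$. Since $R(O)$ has dimension $e$, the open set $O\setminus R^{-1}(Y)$ is nonempty. Replacing $O$ by this set gives (ii).

Each $H_v$ meets $P$, where $q\ne0$. Proposition 2 now gives $d\ge e\ge\rho/2$.

Suppose also that $q$ has no zero in $\Delta_n$. If $B$ is not separated, then $K_B$ meets $\Delta_n$, so $\mu(B)=\operatorname{rank}B=c(B)$. If $B$ is separated, then $\mu(B)\ge\operatorname{rank}B-1=c(B)$. Consequently
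$$d\ge e\ge\sum_B\mu(B)\ge\sum_Bc(B)\ge\kappa(\ell).\qquad∎$$

## D Algebraic Surrogates

*Proof of Theorem 3.* Let $E$ be a Galois closure of $\mathbb R(p)(\Gamma)$ over $\mathbb R(p)$. The partial derivatives extend uniquely to derivations of $E$, so they commute with its automorphisms over $\mathbb R(p)$.

Let $h=(\Gamma^1,\dots,\Gamma^N)$ list the conjugates of $\Gamma$. Let $E_0\subseteq\mathbb R(p)$ be the field generated over $\mathbb R$ by the $dN$ non-leading coefficients of
$$\prod_{j=1}^N(X-\Gamma^j_i),\qquad i=1,\dots,d.$$
Every entry of $h$ is algebraic over $E_0$. The Euler operator $\sum_yp_y\partial_y$ annihilates $\Gamma$, and hence annihilates $h$ and $E_0$. Thus all elements of $E_0$ are homogeneous of degree zero.

**Step 1: flat level sets.** Call a tuple $g$ of elements of $E$ *flat* if
$$\xi^\top(\nabla^2g_i)\,\xi'=0\qquad\text{for all $i$ and all }\xi,\xi'\in\ker dg\subseteq E^n.$$
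Choose a basis of $\ker d\Gamma$ with entries in $\mathbb R(p)(\Gamma)$. By Lemma 2(a) with $R=\Gamma$, these identities hold for that basis on an open subset of $P$. They therefore hold in the field, so $\Gamma$ is flat. Its conjugates are flat by symmetry, and so $h$ is flat.

Let $R$ be any finite tuple generating $E_0$. Its entries are rational in $h$, and the entries of $h$ are algebraic over them. Differentiating these relations shows that $\ker dR=\ker dh$. The second-order chain rule then shows that $R$ is flat. Its generic rank $e$ is at most $dN$.

On a dense open subset of $\mathbb R^n$, the map $R$ thus has rank $e$ and its Hessians vanish on $\Lambda_x=\ker dR(x)$. For a curve $z(t)$ in a level set there, differentiating $R(z(t))$ twice gives $dR(z)z''=0$. The level set has zero second fundamental form, so near $x$ it is an open subset of $x+\Lambda_x=\Lambda_x$. Rational continuation gives hypothesis (i) of Proposition 2.

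**Step 2: detecting the boundaries.** Fix $v\in V$. By Lemma 2(c), $\dim\Gamma(W_v)<\dim\Gamma(P)$. Some polynomial therefore vanishes on $\Gamma(W_v)$ but not on all of $\Gamma(P)$. Composing it with $\Gamma$ gives a nonzero analytic function $g$ that vanishes on $W_v$ and is algebraic over $E_0$. Write its minimal equation as
$$g^s+a_{s-1}g^{s-1}+\dots+a_0=0,\qquad a_i\in E_0,\quad a_0\ne0.$$
If $v$ divides the reduced denominator of some $a_i$, put $\theta_v=1/a_i$. Otherwise, evaluating at generic points of $W_v$ shows that $v$ divides the numerator of $a_0$, and we put $\theta_v=a_0$. In both cases $\theta_v\in E_0$ is nonzero, and $v$ divides its reduced numerator.

**Step 3: choosing generators.** Let $f$ range over the $dN$ original generators and the functions $\theta_v$. Choose a real $c\ne0$ such that no $f-c$ is zero or has reduced numerator divisible by any $v\in V$. Only finitely many values of $c$ are excluded.

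Let $R$ list the functions $1/(f-c)$. This tuple generates $E_0$, so Step 1 applies to it. It has a common homogeneous denominator $q$ divisible by no $v\in V$.

The coordinate $1/(\theta_v-c)$ equals $-1/c$ on $H_v\cap\{q\ne0\}$, and differs from $-1/c$ at a generic point. Hypothesis (ii) therefore also holds on a dense open set. Proposition 2 gives $dN\ge e\ge\rho/2$. ∎

## E Hardness Proofs

*Proof of Theorem 4.* Membership $p\in\Gamma_u$ is the polynomial condition $A(p)u=b(p)$. Failure of strong IE is witnessed by $u$ and two distributions. Failure of IE is witnessed by $u$ and, for each report $r$, a distribution in $\Gamma_u\setminus\gamma_r$. With Fact 1, this places all three problems in $\forall\mathbb R$.

It is $\exists\mathbb R$-complete to decide whether rational polynomials of degree at most two have a common zero in the unit ball [Schaefer, 2013]. Add a slack variable and a sphere equation, and then change coordinates affinely. We may thus assume that every real solution $x\in\mathbb R^m$ satisfies $x\ge0$ and $\sum_ix_i\le1/2$. Put
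$$\bar x=\Big(1-\sum_ix_i,\ x_1,\dots,x_m\Big),$$
indexed from $0$ to $m$, and write the equations as $\bar x^\top Q_j\bar x=0$.

For $s\in\mathbb R$, define a matrix $Z(x,s)$, affine in $(x,s)$, by letting $Z(x,s)c$ list the expressions
$$c_i\bar x_{i'}-c_{i'}\bar x_i\ \ (i<i'),\qquad c^\top Q_j\bar x\ \ (\text{all }j),\qquad c_is\ \ (0\le i\le m).$$
A nonzero $c\in\mathbb R^{m+1}$ lies in its kernel exactly when $c$ is a multiple of $\bar x$, the point $x$ is a solution, and $s=0$.

Use $2m+3$ labels, and write a distribution as $p=(a,b,c)\in\mathbb R^{m+1}\times\mathbb R\times\mathbb R^{m+1}$. For reports $u=(x,s,z)$, define $L$ by
$$\langle p,L(u)\rangle=\tfrac12\|u\|^2-\sum_{i=1}^ma_ix_i-bs+\varepsilon\,z^\top Z(x,s)c.$$
Take $\varepsilon=1/(2C)$, where $C\ge1$ is the sum of the absolute values of all coefficients in $Z$. Every component then has Hessian at least $I/2$, so $L$ is a quadratic surrogate of polynomial size. Its optimality conditions in $z$ and $s$ give
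$$z=-\varepsilon Z(x,s)c,\qquad b=(1-\varepsilon^2\|c\|^2)\,s.\tag{3}$$

Suppose distinct distributions $(a,b,c)$ and $(a',b',c')$ share a minimizer $u$. Given $u$ and $c$, the optimality conditions determine $a_1,\dots,a_m$ and $b$, and normalization determines $a_0$. Hence $c\ne c'$. By (3), $Z(x,s)(c-c')=0$. It follows that $x$ is a solution, $s=0$, and $b=b'=0$.

In particular, if there is no solution, then $\Gamma$ is injective and strong IE holds for every target. Conversely, if $x$ is a solution, then $(x,0,0)$ is optimal along the segment
$$a_i=x_i\ \ (i\ge1),\qquad a_0=\bar x_0-\lambda,\qquad b=0,\qquad c=\lambda\bar x,\qquad 0\le\lambda\le\tfrac12.$$

Now take $\ell(1)=0$ and $\ell(2)=v$, with two choices of $v$.

First let $v(p)=\sum_ic_i-1/4$ on $\Delta_n$. This changes sign along the segment, so a solution violates IE. All three properties therefore hold exactly when there is no solution.

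Next let $v(p)=\sum_ic_i-b$. Every level set with more than one point has $b=0$ and so lies in $\gamma_1$. Thus IE always holds. If there is a solution, the segment contains a tie at $\lambda=0$ and a unique optimal report for $\lambda>0$. Strong IE then fails, and by Fact 1 so does calibration. ∎

*Proof of Proposition 1.* The domatic number of a graph is its largest number of pairwise disjoint dominating sets. Computing it is NP-hard [Garey and Johnson, 1979]. Taking two disjoint copies of the graph preserves this number. We may therefore assume that the vertex set is $[m]$, with $m\ge2$, and that no single vertex dominates the graph.

Create labels $i$ and $i'$ for each vertex $i$, and define $v_1,\dots,v_m$ by
$$(v_j)_i=\begin{cases}1&\text{if $i=j$ or $i$ is adjacent to $j$},\\0&\text{otherwise},\end{cases}\qquad\quad (v_j)_{i'}=\begin{cases}-1&i=j,\\2&i\ne j.\end{cases}$$
Let $\ell(0)=0$ and $\ell(j)=v_j$. Report $j$ is uniquely optimal at $\delta_{j'}$, and report $0$ is uniquely optimal at the uniform distribution on the primed labels.

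For $j\ne k$, the vector $v_j+v_k$ is nonnegative, with positive entries on all primed labels. At any point of $P$, at most one $v_j$ is therefore nonpositive. Each $v_j$ takes both signs, so $V=\{v_1,\dots,v_m\}$. These vectors are independent, since their primed entries form the invertible matrix $2\mathbf 1\mathbf 1^\top-3I$.

Let $B$ be a block with at least two elements, viewed as a set of vertices. A distribution annihilated by $B$ has no mass on primed labels. Such distributions are then exactly those supported on vertices that $B$ does not dominate. Singletons are neither separated nor dominating, so a block is separated if and only if it is dominating. By Corollary 1, $\kappa(\ell)$ equals $m$ minus the domatic number. ∎
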